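# Backstitch: How Far Smoothness Can Correct Independent Errors of Known Rate, for Any Embeddings and Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Embroid (Guha et al., 2023) corrects a language model's binary predictions by voting over $k$ nearest neighbors in $N$ embeddings. Its gains are attributed to smoothness, the rate at which neighbors share a label. We ask how much *any* method can guarantee from smoothness. We assume that prediction errors are independent across samples and have a known law, and we assume nothing about the geometry.

For every fixed set of embeddings, we give a formula for the best guarantee on error or cross-entropy that is Lipschitz in the frequencies of neighboring label pairs. The formula is accurate to $O(\sqrt{\log(2N)/k})$. A convex method, Backstitch, attains it to this accuracy without knowing any smoothness value. The order of its remainder cannot be improved uniformly in the dataset size.

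For one prompt with accuracy $\beta$ on both classes, smoothness $M$, and $k\to\infty$, we find that (1) the worst-case error has a closed form in $\beta$, $M$ and an integer bound on hubness, (2) at bounded hubness, improvement can be guaranteed exactly when $M>\beta^2+(1-\beta)^2$, and (3) Embroid needs $M>\beta$, as does any number of rounds of voting along nearest-neighbor links.

## 1 Introduction

A language model (LM) can label a dataset cheaply, but finding its mistakes usually takes true labels. Guha et al. [1] proposed *prompt-patching*, which repairs the predictions using unlabeled data and pretrained embeddings. Their method, Embroid, combines each prediction with votes from the sample's nearest neighbors.

Their Theorem 5.2 bounds the resulting information gain in terms of accuracy and smoothness. Its proof treats the neighbors' predictions as independent given the label of the central sample, which smoothness does not imply. This leaves open what smoothness itself is worth, and whether neighborhood voting extracts that value.

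We answer both questions for large $k$, when errors are independent given *all* the labels and their law is known. The answer is specific to the embeddings at hand. Suppose that some method, however slow and however closely tailored to these embeddings, has a Lipschitz guarantee in terms of class balance and smoothness. Then Backstitch meets the same guarantee up to $O(\sqrt{\log(2N)/k})$. It needs only a bound on the Lipschitz constant.

Backstitch uses *reverse* neighbors, the samples that list a given sample among their own neighbors. Methods that only follow links forward cannot match it. On one example, with a prompt of accuracy $0.8$ and embeddings of smoothness $0.8$, the best error of Embroid or iterated voting tends to at least $0.2$. The error of Backstitch on this example tends to zero as $k$ and the dataset grow.

Within this error model, our contributions are: (1) a lower bound for every set of embeddings, with a method that matches it for large $k$; (2) the exact large-$k$ worst-case error for one prompt; and (3) a lower bound showing that forward smoothing of any depth misses this limit.

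## 2 Related work

**Nearest neighbors under label noise.** Analyses of noisy nearest-neighbor classification [2, 3] assume a regular regression function and give convergence rates in the sample size. Cover and Hart [4] relate neighbor agreement to Bayes risk for a fixed distribution and unlimited data. Our hub-free formulas are finite-graph analogues of their inequality.

Closer to our setting are results for particular correction rules. They assume Lipschitz conditions [5], neighborhoods that usually contain one class [6], or a fixed probability that a neighbor agrees [7]. Recent work certifies reductions in squared risk for smoothers built from reversible walks [8]. We know of no earlier characterization of the best smoothness guarantee over all methods on given directed neighbor graphs. Hubness is studied in [9], and reverse neighbors are used for classification in [10].

**Achievable guarantees.** Asking which functions of the true labels can serve as error bounds goes back to Cover [11]. Rakhlin and Sridharan [12] develop this view for online node classification, where true labels are revealed. They also show that a method can match a benchmark without computing it.

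Our upper bound combines several known ideas:

- maximum-entropy duality [13], used for unlabeled aggregation in [14];
- unbiased loss estimates under a known noise law [15, 16];
- linearizing a quadratic form by estimating neighborhood sums [17], used with noisy predictions in [18].

The reduction to product distributions parallels mean-field results for high-degree graphs [19].

## 3 Problem setup and background

**Data.** We fix $n$ samples with unknown labels $y\in\{\pm1\}^n$. For embedding $j\in[N]$, let $A_j[v,u]=1/k$ if $u\ne v$ is one of the $k$ nearest neighbors of $v$, and $0$ otherwise. We call such a pair a *link* from $v$ to $u$. Ties are broken by a fixed order.

The *hubness* $h$ is the largest column sum of any $A_j$. Thus no sample is listed more than $hk$ times in one embedding, and $1\le h\le n/k$. Put

$$\delta=\frac1{\sqrt k}+\sqrt{\frac{2h\ln N}{n}}\ \le\ \frac{1+\sqrt{2\ln N}}{\sqrt k}.$$

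**Predictions.** Sample $v$ has predictions $\lambda_v\in\{\pm1\}^m$ from $m$ prompts. Given $y$, the $\lambda_v$ are independent with a known law $W(\cdot\mid y_v)$. Prompts may be dependent within a sample.

We assume that the two laws differ. Then some function $t$ with $|t|\le\kappa$ satisfies $\mathbb E[t(\lambda_v)\mid y_v]=y_v$. We call $W$ *symmetric* if $W(\lambda\mid c)=W(-\lambda\mid -c)$, as in the label model of [1]. In the *single-prompt regime*, $m=1$ and the prompt has accuracy $\beta\in(1/2,1)$ on both classes. There we write $a=2\beta-1$ and take $t(\lambda)=\lambda/a$.

**Patchers.** A *patcher* sees the embeddings and all predictions, may randomize, and outputs a distribution on $\{\pm1\}$ for each sample. We consider two losses:

- *error*, the probability given to the wrong label;
- *cross-entropy* in nats, for which we assume that all entries of $W$ are positive.

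$\operatorname{Risk}(y)$ is the expected loss, averaged over samples.

Let $r(s)$ be the Bayes risk for one label of prior mean $s\in[-1,1]$, given only its own predictions. It is continuous and concave, with values in $[0,1]$. For error in the single-prompt regime,

$$r(s)=\min\Big\{1-\beta,\ \frac{1-|s|}2\Big\}=1-\beta-\frac{(|s|-a)_+}{2}.\tag{1}$$

For $f\in[-1,1]^n$, write $\bar r(f)=\frac1n\sum_v r(f_v)$.

**Smoothness.** For $f\in[-1,1]^n$, define the probability tables

$$P_j(f)[c,c']=\frac1n\sum_{v,u}A_j[v,u]\,\frac{1+cf_v}2\,\frac{1+c'f_u}2,\qquad c,c'\in\{\pm1\}.$$

For a labeling $y$, this is the fraction of links that lead from class $c$ to class $c'$. The *profile* $P(y)=(P_1(y),\dots,P_N(y))$ determines the class balance and the classwise neighbor agreement used in the proof in [1]. It also determines the overall *smoothness*

$$M_j(f)=\operatorname{tr}P_j(f)=\tfrac12\big(1+f^\top A_jf/n\big).$$

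The distance $d(p,p')$ between two profiles is the largest total variation distance between corresponding tables.

**Guarantees.** An *$L$-guarantee* is a function $G$ of the profile that is $L$-Lipschitz for $d$. A patcher *meets* $G$ if $\operatorname{Risk}(y)\le G(P(y))$ for every $y$. Both $G$ and the patcher may depend arbitrarily on the embeddings and on $W$.

## 4 Backstitch

Backstitch fits a score to each sample and then combines that score with the sample's own predictions. Let $r^*(\omega)=\max_{|s|\le1}\{r(s)+\omega s\}$. For each score $\omega$, Lemma 7 gives a rule $D_\omega$ whose expected loss on a sample of label $c$ is at most $r^*(\omega)-\omega c$.

For error in the single-prompt regime, $r^*(\omega)=\max\{1-\beta+a|\omega|,\,|\omega|\}$. The rule overwrites the prediction by $\operatorname{sign}\omega$ with probability $\min\{1,2|\omega|\}$.

Scores are built from sums over forward and reverse neighborhoods:

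$$\mathcal S_L=\Big\{\tfrac12\sum_j\big(A_ju_j+A_j^\top u_j'\big)\ :\ u_j,u'_j\in\mathbb R^n,\ \sum_j\max(\|u_j\|_\infty,\|u_j'\|_\infty)\le L\Big\}.$$

> **Algorithm 1: Backstitch**
>
> **Input:** matrices $A_j$, predictions $\lambda$, law $W$, parameter $L$.
>
> 1. Assign each sample an independent uniform fold $\sigma_v\in\{\pm1\}$.
> 2. For each $\tau\in\{\pm1\}$, compute
> $$\hat w^\tau\in\arg\min_{w\in\mathcal S_L}\ \sum_v\big[r^*(w_v)-(1-\tau\sigma_v)\,t(\lambda_v)\,w_v\big].$$
> This step uses no prediction from fold $\tau$.
> 3. For each $v$, output $D_\omega(\lambda_v)$ with $\omega=\hat w_v^{\sigma_v}$.

Step 2 is a convex program. For error it is a linear program with $O(n(Nk+2^m))$ nonzero coefficients.

## 5 Theoretical analysis

If labels are drawn independently with means $f$, no patcher can do better than $\bar r(f)$, and the profile is close to $P(f)$. Our main result says that this is essentially the only obstruction. Define

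$$R_L(p)=\max_{f\in[-1,1]^n}\big\{\bar r(f)-L\,d(P(f),p)\big\}.\tag{2}$$

**Theorem 1.** *In the setting of Section 3, take any embeddings, either loss, and any $L>0$.*

*(a) Every $L$-guarantee $G$ that some patcher meets satisfies $G\ge R_L-L\delta$.*

*(b) Backstitch meets the $L$-guarantee $R_L+(2\kappa+2)L\delta$.*

*Hence, if any patcher meets an $L$-guarantee $G$, Backstitch meets $G+(2\kappa+3)L\delta$.*

All proofs are in Appendix B. Three consequences are worth noting.

- **No tuning to smoothness.** One patcher meets all attainable $L$-guarantees at once, up to the remainder. It need not know which embeddings are useful.
- **Little harm.** In the single-prompt regime, $R_L\le1-\beta$ for error. On every labeling, Backstitch is worse than the prompt by at most the remainder.
- **Computation.** The maximization in (2) is generally not concave, but Backstitch never has to solve it.

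**The remainder.** For fixed $L$ and $\beta$, the order $\sqrt{\ln(2N)/k}$ cannot be lowered in a bound that holds for all $n$.

**Proposition 2.** *Consider error in the single-prompt regime, with $L\ge1$. There is $c_\beta>0$ such that, whenever $\ln(2N)\le\sqrt{k+1}$, there are $N$ Euclidean embeddings of $2(k+1)$ samples on which no patcher meets $R_L+c_\beta\sqrt{\ln(2N)/(k+1)}$.*

**Knowledge of $W$.** For error, an estimate suffices. Suppose Backstitch is run with a fixed $\hat W$ that is within total variation $\eta$ of $W$ for both labels. Then bound (b) increases by at most $(2+4\kappa L)\eta$, with $\kappa$ computed from $\hat W$ (Appendix B.2).

Some outside knowledge is needed to avoid harm. If a patcher ignorant of $\beta$ lowers a prompt's error by $\Delta$, it changes at least a $\Delta$ fraction of some prediction vector in expectation. It therefore has error at least $\Delta$ when that vector comes from a perfect prompt.

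## 6 Results

We now ask what the limit is in the worst geometry, how much information it represents, and whether Embroid reaches it.

### 6.1 When can improvement be guaranteed?

Let $M_*=\beta^2+(1-\beta)^2=(1+a^2)/2$, and define

$$\Phi_h(M)=\min\Big\{1-\beta,\ \ 1-M,\ \ 1-\beta-\frac{M-M_*}{1+ah}\Big\}.$$

**Theorem 3.** *Consider error in the single-prompt regime.*

*(a) If the hubness is at most $h$ and $L\ge1$, then $R_L(P(y))\le\min_j\Phi_h(M_j(y))$ for every $y$.*

*(b) Let $k,h,N\ge1$ be integers and $M\in[1/2,1]$. There are arbitrarily large datasets with $N$ Euclidean embeddings of hubness $h$, and a random labeling with uniform marginals and $\mathbb E M_j(y)=M$ for all $j$, on which every patcher has expected error at least $\Phi_h(M)$.*

Since $\Phi_h$ is concave, part (a) extends to random labelings with a given expected smoothness. For fixed $N$ and integer $h$, the worst-case error of the best patcher therefore tends to exactly $\Phi_h(M)$ as $k\to\infty$.

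- **Threshold.** In this limit, improvement can be guaranteed if and only if $M>M_*$. Neighbors must agree more often than two independent prompts of accuracy $\beta$ would.
- **Hubs.** Without hubs, $\Phi_1(M)=\min\{1-\beta,\ (1-M)/(2\beta)\}$. Hubs leave the threshold in place but shrink the gain, which equals $(M-M_*)/(1+ah)$ for $M_*<M\le\beta$.

### 6.2 How large is the information gain?

Let $\bar A$ be any convex combination of the $A_j$, and put $\rho(f)=f^\top\bar Af/n$.

**Proposition 4.** *Consider cross-entropy with symmetric $W$, and let $\psi(x)=r(\sqrt x)$.*

*(a) Suppose $\theta>0$ and $g^\top\bar Ag\le\theta\|g\|_2^2$ for all $g\perp\mathbf 1$. If $x\in[0,1)$ and $L\ge4|\psi'(x)|/\theta$, then every class-balanced $y$ satisfies*

$$R_L(P(y))\le\psi(x)+\psi'(x)\big(\rho(y)/\theta-x\big).$$

*The choice $\theta=\sqrt h$ is always valid and needs no class balance.*

*(b) For every $k$ and $M\in[1/2,1]$, there are Euclidean embeddings with $h=1$ and a random labeling of expected smoothness $M$ on which every patcher has expected cross-entropy at least $r(\sqrt{2M-1})$.*

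When $x=\rho(y)/\theta$ lies in $[0,1)$, the bound in (a) is $r(\sqrt{\rho(y)/\theta})$. Additional embeddings of equal smoothness improve it when they lower $\theta$, which can be computed without labels.

For $h=1$ and $1/2\le M<1$, the two parts match. The best guaranteed information gain as $k\to\infty$ is then $r(0)-r(\sqrt{2M-1})$. At any bounded hubness, the series (6) shows that it has order $2M-1$ as $M\downarrow1/2$.

### 6.3 Can forward smoothing reach the limit?

Call a patcher *forward with budget $b$* if its output at $v$ depends on the predictions only through:

- the predictions at $v$ and at samples reachable from $v$ by following links, in any embeddings and to any depth;
- one global summary of all predictions that takes at most $e^b$ values.

Iterated voting on the directed neighbor graph, as in [20], is forward with $b=0$. Embroid is forward with $b=O(N^2m^2\log n)$, because its thresholds and triplet estimates are functions of $O(N^2m^2)$ counts.

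**Theorem 5.** *Let $W$ be symmetric, $k,N\ge1$, $T\ge2$ and $M\in[1/2,1]$. There are $N$ Euclidean embeddings of $n=N(kT+k+1)$ samples, with hubness $2$, and a random labeling with the following properties.*

*(a) $\Pr(y_u=c\mid y_v=c)\ge M$ for every link from $v$ to $u$ and both classes $c$.*

*(b) For either loss, every forward patcher with budget $b$ has expected risk at least*

$$r(2M-1)-\sqrt{b/T}-2/T.$$

*(c) Backstitch with $L=1$ has error at most $3/T+(2\kappa+2)\delta$. For any $L>0$, its cross-entropy version has risk at most $e^{-L}+3/T+(2\kappa+2)L\delta$.*

For Embroid, $b/T\to0$ as $T\to\infty$. With one prompt, it therefore cannot guarantee error below $\min\{1-\beta,1-M\}$. This exceeds the optimum $\Phi_2(M)$ whenever $M_*<M<(1+\beta)/2$. Its guaranteed information gain is $O((2M-1)^2)$, whereas order $2M-1$ is attainable.

| | $M=0.68$ | $0.75$ | $0.80$ | $0.85$ |
|---|---|---|---|---|
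| Forward patchers, $h=2$ (lower bound) | 0.200 | 0.200 | 0.200 | 0.150 |
| Optimum, $h=10$ | 0.200 | 0.190 | 0.183 | 0.150 |
| Optimum, $h=2$ | 0.200 | 0.168 | 0.145 | 0.123 |
| Optimum, $h=1$ | 0.200 | 0.156 | 0.125 | 0.094 |

*Table 1: Worst-case error for one prompt with $\beta=0.8$, as $k\to\infty$. The first row assumes $T\to\infty$ and $b/T\to0$.*

## 7 Conclusion

For independent errors with a known law and large $k$, formula (2) describes what Lipschitz smoothness guarantees can achieve on any given embeddings. Backstitch reaches this limit, and forward smoothing in general does not.

Several restrictions remain. The lower bounds concern fixed datasets. Those in Section 6 hold for every $k$, but the remainder in Theorem 1 is too large to be informative at the value $k=10$ used in [1]. We do not know its best order when $n\gg k$. Finally, real LM errors can be correlated across similar inputs. Allowing this leaves the lower bounds valid, but our upper bounds do not cover it.

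## Appendix A: Background

We use three standard results.

**Bounded differences [21].** Let $Z$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\mathbb Ee^{x(Z-\mathbb EZ)}\le e^{x^2\nu/2}$ for all real $x$, where $\nu=\sum_ic_i^2/4$. The same holds for a sum of martingale differences whose $i$th term lies, given the past, in an interval of length $c_i$. By Jensen's inequality, the maximum of $K$ such centered variables has expectation at most $\sqrt{2\nu\ln K}$.

**Contraction [22, Lemma 26.9].** If the $\phi_v$ are $C$-Lipschitz, the $\sigma_v$ are independent uniform signs, and $\mathcal S\subset\mathbb R^n$ is bounded, then

$$\mathbb E\sup_{w\in\mathcal S}\sum_v\sigma_v\phi_v(w_v)\le C\,\mathbb E\sup_{w\in\mathcal S}\sum_v\sigma_vw_v.$$

**Minimax [23].** Minimum and maximum may be exchanged for a continuous convex–concave function on a product of compact convex sets.

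## Appendix B: Proofs

### B.1 Preliminary facts

Suppose the labels are independent with means $f$. The predictions away from $v$ are then independent of $(y_v,\lambda_v)$, so every patcher has

$$\mathbb E\operatorname{Risk}(y)\ge\bar r(f).\tag{3}$$

Also $\mathbb EM_j(y)=M_j(f)$, because $A_j$ has zero diagonal.

Next, for an $L$-guarantee $G$, definition (2) gives

$$\bar r(f)\le G(P(f))\text{ for all }f\quad\Longrightarrow\quad R_L\le G.\tag{4}$$

Define the seminorm

$$\|g\|_{\mathcal E}=\max_j\frac{\|A_jg\|_1+\|A_j^\top g\|_1}{2n}.$$

**Lemma 6.**

*(i) $d(P(f),P(f'))\le\|f-f'\|_{\mathcal E}$.*

*(ii) $\max_{w\in\mathcal S_L}\langle w,g\rangle/n=L\|g\|_{\mathcal E}$.*

*(iii) If the $\xi_v$ are independent and centered, and each lies in an interval of length $2B$, then $\mathbb E\|\xi\|_{\mathcal E}\le B\delta$.*

*Proof.* (i) Write $q_c(f)=(\mathbf 1+cf)/2$ and $g=f-f'$. Then

$$n\big(P_j(f)-P_j(f')\big)[c,c']=\tfrac{c'}2\,q_c(f)^\top A_jg+\tfrac c2\,q_{c'}(f')^\top A_j^\top g.$$

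The vectors $q_1$ and $q_{-1}$ are nonnegative and sum to $\mathbf 1$. So the four absolute values sum to at most $\|A_jg\|_1+\|A_j^\top g\|_1$. Divide by $2n$.

(ii) This is the duality of $\ell_1$ and $\ell_\infty$.

(iii) By scaling, take $B=1$, so that $\operatorname{Var}\xi_v\le1$. Both $\mathbb E\|A_j\xi\|_1$ and $\mathbb E\|A_j^\top\xi\|_1$ are at most $\sqrt n\,\|A_j\|_F=n/\sqrt k$. Thus each term in the maximum has mean at most $1/\sqrt k$.

Let $d_v$ be the column sums of $A_j$, so that $\sum_v d_v=n$ and $d_v\le h$. Changing $\xi_v$ changes the $j$th term by at most $(d_v+1)/n$. Hence $\nu\le(h+3)/(4n)\le h/n$, and the maximum over $j$ adds at most $\sqrt{2h\ln N/n}$. ∎

**Lemma 7.** *For each $\omega\in\mathbb R$, some rule $D_\omega$ has expected loss at most $r^*(\omega)-\omega c$ on a sample of label $c$, for both $c=\pm1$.*

*Proof.* Let $\ell_D(s)$ be the expected loss of rule $D$ at prior mean $s$. It is affine in $s$, and $r=\min_D\ell_D$. It suffices to find $D$ with $\max_s\{\ell_D(s)+\omega s\}\le r^*(\omega)$.

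For error, the rules form a cube and $\ell_D$ is affine in $D$. The minimax theorem gives such a rule.

For cross-entropy, let $H$ denote binary entropy. We have $r(s)\ge(\min W)\,H(\frac{1+s}2)$ and $r(\pm1)=0$. So $r(s)+\omega s$ has an interior maximizer $s_0$, where $r'(s_0)=-\omega$. Let $D$ output the posterior for prior mean $s_0$. Then $\ell_D\ge r$ with equality at $s_0$, so $\ell_D$ has slope $-\omega$. Therefore $\ell_D(s)+\omega s=r^*(\omega)$ for all $s$. ∎

### B.2 Proof of Theorem 1

**(a)** Fix $f$ and $p$, and draw independent labels with means $f$. By (3) and Lemma 6(i) and (iii),

$$\bar r(f)\le\mathbb EG(P(y))\le G(P(f))+L\delta\le G(p)+L\,d(P(f),p)+L\delta.$$

Rearrange and maximize over $f$.

**(b)** $R_L$ is a maximum of $L$-Lipschitz functions, so it is $L$-Lipschitz. Fix $y$, and set

$$\phi_v(\omega)=r^*(\omega)-\omega y_v,\qquad F(w)=\frac1n\sum_v\phi_v(w_v).$$

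Since $r^*$ is $1$-Lipschitz, each $\phi_v$ is $2$-Lipschitz.

*Step 1: from risk to $F$.* Given the folds, the score used at $v$ is independent of $\lambda_v$. Lemma 7 gives

$$\operatorname{Risk}(y)\le\frac12\sum_\tau\mathbb E\,\frac1n\sum_v(1+\tau\sigma_v)\,\phi_v(\hat w^\tau_v)\le\frac12\sum_\tau\mathbb EF(\hat w^\tau)+\mathbb E\sup_{w\in\mathcal S_L}\frac1n\sum_v\sigma_v\phi_v(w_v).$$

By contraction and Lemma 6(ii) and (iii), the last term is at most $2L\delta$.

*Step 2: estimation.* Fix $\tau$ and put $\xi_v=(1-\tau\sigma_v)t(\lambda_v)-y_v$. These variables are independent and centered, and each lies in an interval of length $4\kappa$. The algorithm minimizes $F(w)-\langle w,\xi\rangle/n$. If $w^\circ$ is a fixed minimizer of $F$ on $\mathcal S_L$, then

$$F(\hat w^\tau)\le F(w^\circ)+\langle\hat w^\tau-w^\circ,\xi\rangle/n.$$

Since $\mathbb E\langle w^\circ,\xi\rangle=0$, Lemma 6 gives $\mathbb EF(\hat w^\tau)\le F(w^\circ)+2\kappa L\delta$.

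*Step 3: duality.* We have $F(w)=\max_f\{\bar r(f)+\langle w,f-y\rangle/n\}$. The minimax theorem and Lemma 6(ii) give $F(w^\circ)=\max_f\{\bar r(f)-L\|f-y\|_{\mathcal E}\}$. Altogether,

$$\operatorname{Risk}(y)\le\max_f\big\{\bar r(f)-L\|f-y\|_{\mathcal E}\big\}+(2\kappa+2)L\delta.\tag{5}$$

By Lemma 6(i), the maximum is at most $R_L(P(y))$. ∎

**An estimated law.** For error, using $\hat W$ changes the bound in Lemma 7 by at most $\eta$, and changes $r$ by at most $\eta$. In Step 2 we now have $\|\mathbb E\xi\|_{\mathcal E}\le\|\mathbb E\xi\|_\infty\le2\kappa\eta$. This adds at most $4\kappa L\eta$. The three changes sum to $(2+4\kappa L)\eta$.

### B.3 Proof of Theorem 3

**(a)** Fix $f$ and $j$. Let $\gamma_v=(|f_v|-a)_+$, with average $\bar\gamma$. Since $a+\gamma_u\le1$,

$$f_vf_u\le(a+\gamma_v)(a+\gamma_u)\le a^2+a\gamma_u+\gamma_v.$$

Average over links from $v$ to $u$. Row sums are $1$ and column sums are at most $h$, so

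$$2M_j(f)-1\le a^2+(1+ah)\bar\gamma.$$

By (1),

$$\bar r(f)=1-\beta-\frac{\bar\gamma}2\le1-\beta-\frac{M_j(f)-M_*}{1+ah}.$$

Also $2M_j(f)-1\le\frac1n\sum_v|f_v|$, so (1) gives $\bar r(f)\le\min\{1-\beta,\,1-M_j(f)\}$. Thus $\bar r(f)\le\Phi_h(M_j(f))$. The right side is a $1$-guarantee, and (4) applies.

**(b)** We build a *star* from orthonormal vectors $e_0,\dots,e_k$ and $e'_1,e'_2,\dots$. It has $k+1$ core points $e_i/2$ and $(h-1)(k+1)$ leaves $e'_l-e_{i(l)}/2$. Each index $i$ occurs $h-1$ times as $i(l)$.

The squared distances are:

- $1/2$ between two core points;
- $2$ from leaf $l$ to core point $i(l)$, and $3/2$ to the other core points;
- at least $2$ between two leaves.

So all links end in the core, and each core point is listed $k+(h-1)k=hk$ times.

Let every embedding consist of the same widely separated stars. Independently for each star, choose a uniform sign and a row of the table below, using a common distribution on the rows. Draw the star's labels independently with the listed means, multiplied by the sign.

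| Core mean | Leaf mean | Expected smoothness | Average of $r$ |
|---|---|---|---|
| $0$ | $0$ | $1/2$ | $1-\beta$ |
| $a$ | $a$ | $M_*$ | $1-\beta$ |
| $1$ | $a$ | $1-(1-\beta)(1-1/h)$ | $(1-\beta)(1-1/h)$ |
| $1$ | $1$ | $1$ | $0$ |

The smoothness values are nondecreasing down the table. Each two consecutive rows lie on one of the three lines that define $\Phi_h$. So a mixture of two consecutive rows has expected smoothness $M$ and $\mathbb E\bar r\ge\Phi_h(M)$. Apply (3) conditionally on the chosen rows and signs. ∎

### B.4 Proof of Proposition 2

Let $K=k+1$, and split the samples into $K$ pairs. Independently for each $j$ and each pair, let $\zeta_j\in\{\pm1\}^n$ give $+1$ to a uniformly chosen member and $-1$ to the other. Embedding $j$ is the star of B.3 with $h=2$ and core $\{v:\zeta_{j,v}=1\}$.

Choose $0<c_0\le\min\{a/4,(1-a)/2\}$ so small that $c_1=9c_0^2/(1-a^2)$ satisfies $5c_1\le(a/12)^2$. Put $\eta=c_0\sqrt{\ln(2N)/K}\le c_0$, and define

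$$f^0=(a-\eta)\mathbf 1,\qquad f^j=f^0+3\eta\zeta_j.$$

These vectors lie in $[0,1]^n$. Let $J=0$ with probability $2/3$, and otherwise let $J$ be uniform on $[N]$. Draw independent labels with means $f^J$. Write $Q_0$ and $Q_1$ for the laws of all predictions given $J=0$ and given $J\ne0$.

*Step 1: the two laws are close.* Put

$$\gamma=\frac{9a^2\eta^2}{1-a^2(a-\eta)^2}\le\frac{c_1\ln(2N)}K.$$

Multiplying likelihood ratios gives

$$1+\chi^2(Q_1\|Q_0)=\frac1{N^2}\sum_{j,j'}\prod_v(1+\gamma\,\zeta_{j,v}\zeta_{j',v}).$$

A diagonal term equals $(1+\gamma)^{2K}\le(2N)^{2c_1}\le1+4c_1N$. An off-diagonal term has expectation $(1+\gamma^2)^K\le e^{c_1^2}\le1+c_1$ over the $\zeta_j$. We may therefore fix the $\zeta_j$ so that $\chi^2\le5c_1$. Then $\operatorname{TV}(Q_0,Q_1)\le\frac12\sqrt{\chi^2}\le a/24$.

*Step 2: every patcher gains little.* Let $\pi_v=\Pr(J\ne0\mid\lambda_{-v})$, where $\lambda_{-v}$ omits sample $v$. Then

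$$0\le\mathbb E[y_v\mid\lambda_{-v}]=\mathbb E[f^J_v\mid\lambda_{-v}]\le a+\eta(3\pi_v-1).$$

Given $y_v$, the prediction $\lambda_v$ is independent of $\lambda_{-v}$. By (1), the expected error at $v$ is at least $1-\beta-\frac\eta2\,\mathbb E(3\pi_v-1)_+$. By Jensen's inequality,

$$\mathbb E(3\pi_v-1)_+\le\mathbb E\big(3\Pr(J\ne0\mid\lambda)-1\big)_+=\tfrac23\operatorname{TV}(Q_0,Q_1).$$

So every patcher has expected error at least $1-\beta-a\eta/72$.

*Step 3: $R_L$ asks for more.* We have

$$2M_j(f^j)-1=(a-\eta)(a+2\eta)\ge a^2+a\eta/2.$$

Apply Theorem 3(a) with $h=2$. Use the bound $1-\beta$ when $J=0$, and the affine bound $1-\beta-(M_J(y)-M_*)/(1+2a)$ otherwise. This gives

$$\mathbb ER_L(P(y))\le1-\beta-a\eta/36.$$

Hence, for every patcher, some labeling has risk at least $R_L(P(y))+a\eta/72$. Any positive $c_\beta<ac_0/72$ works. ∎

### B.5 Proof of Proposition 4

For symmetric $W$, the unordered pair $\{\lambda_v,-\lambda_v\}$ is independent of $y_v$. Given this pair, the remaining bit is a symmetrically flipped copy of $y_v$, with some correlation $\alpha\in[0,1)$. Use Bayes' rule for entropy and the series $H(\frac{1+s}2)=\ln2-\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)}$. They give

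$$r(s)=r(0)-\sum_{i\ge1}\frac{1-\mathbb E\alpha^{2i}}{2i(2i-1)}\,s^{2i}.\tag{6}$$

So $\psi$ is concave and decreasing.

**(a)** Write $f=\bar f\mathbf 1+g$ with $g\perp\mathbf 1$. Since $\bar A\mathbf 1=\mathbf 1$,

$$n\rho(f)=\bar f\,\mathbf 1^\top\bar Af+g^\top\bar Ag\le n|\bar f|+\theta\|f\|_2^2.$$

The tangent bound for $\psi$ now gives

$$\bar r(f)\le\psi(x)+\psi'(x)\Big(\frac{\|f\|_2^2}n-x\Big)\le\psi(x)+\psi'(x)\Big(\frac{\rho(f)-|\bar f|}\theta-x\Big).$$

Both $\rho(f)$ and $\bar f$ are $2$-Lipschitz functions of the profile. So the right side is an $L$-guarantee, and (4) applies.

The row and column sums give $\|\bar A\|_{\rm op}\le\sqrt h$. For $\theta=\sqrt h$ we therefore have $n\rho(f)\le\theta\|f\|_2^2$ directly, and the term $|\bar f|$ can be omitted.

**(b)** Use the stars of B.3 with $h=1$. Give each star a uniform sign, and draw its labels independently with mean $\sqrt{2M-1}$ times that sign. Apply (3) conditionally on the signs. ∎

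### B.6 Proof of Theorem 5

**Construction.** Form cells $(i,z)$, with layer $i\in\{0,\dots,T\}$ and $z\in\mathbb Z_N$. Cells in layer $0$ have $k+1$ samples, and the others have $k$. Take orthonormal vectors $e_v$ and a large constant $C$. Embed a sample $v$ of cell $(i,z)$ as

$$E_j(v)=\big(i,\ \ \sqrt{2i+1}\,e_v,\ \ C\cdot((z+ij)\bmod N)\big).$$

For large $C$, neighbors share the last coordinate. Two distinct such samples, in layers $i$ and $i'$, are at squared distance

$$(i-i')^2+2i+2i'+2=(i-i'-1)^2+4i+1.$$

So for $i\ge1$, cell $(i,z)$ links only to cell $(i-1,z+j)$. Each cell in layer $0$ links to itself. The hubness is $2$, and each sample outside layer $0$ has $N$ disjoint neighborhoods.

Give all of layer $i$ the label $Y_i$. Here $Y_0$ is uniform, and each $Y_i$ independently copies $Y_{i-1}$ with probability $M$ and flips it otherwise. This proves (a).

**(b)** Condition on the patcher's random seed. Let $Z_i$ consist of $Y_i$ and the predictions in layer $i$, and let $\Theta$ be the global summary. For $v$ in layer $i\ge1$, the output is a function of $(Z_{<i},\lambda_v,\Theta)$. Given $Z_{<i}$, the label $Y_i$ has mean $\pm(2M-1)$. Since $W$ is symmetric, $r$ is even.

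For error, replace $\Theta$ by a fixed value $\vartheta$, and let $X_i(\vartheta)\in[0,1]$ be the resulting average loss in layer $i$. It is a function of $Z_{\le i}$, and

$$\mathbb E[X_i(\vartheta)\mid Z_{<i}]\ge r(2M-1).$$

The martingale bound of Appendix A, with a maximum over at most $e^b$ values, gives

$$\mathbb E\min_\vartheta\frac1T\sum_{i=1}^TX_i(\vartheta)\ge r(2M-1)-\sqrt{b/(2T)}.$$

For cross-entropy, the expected loss at $v$ is at least

$$H(Y_i\mid Z_{<i},\lambda_v,\Theta)\ge r(2M-1)-I(Z_i;\Theta\mid Z_{<i}).$$

By the chain rule, the information terms sum over $i$ to at most $b$. The average loss over layers $1,\dots,T$ is thus at least $r(2M-1)-b/T$.

If $b\le T$, both deficits are at most $\sqrt{b/T}$. If $b>T$, the claim is trivial. Layer $0$ holds at most a $2/T$ fraction of the samples, which accounts for the last term.

**(c)** Fix a labeling $y$ that is constant on layers, and any $f\in[-1,1]^n$. Put $x_v=|f_v-y_v|/2$. The entries of $f-y$ do not change sign within a cell. Moreover, each cell in layers $1,\dots,T-1$ is the whole neighborhood of exactly $k$ samples in embedding $1$. Hence

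$$\|f-y\|_{\mathcal E}\ge\frac{\|A_1(f-y)\|_1}{2n}\ge\frac1n\sum_{v\text{ in layers }1,\dots,T-1}x_v.$$

For error, $r(f_v)\le x_v$. For cross-entropy,

$$r(f_v)\le H(x_v)\le Lx_v+\ln(1+e^{-L})\le Lx_v+e^{-L}.$$

Layers $0$ and $T$ together hold at most a $3/T$ fraction of the samples. So the maximum in (5) is at most $3/T$ for error with $L=1$, and at most $e^{-L}+3/T$ for cross-entropy. ∎
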